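# The relaxation range of alternating forward–backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**
Molinari, Peypouquet and Roldan proved that their alternating forward–backward method for minimizing $f(x)+g(y)$ subject to $Ax+By=c$ converges weakly if its relaxation parameter satisfies $\gamma\|A\|^2<2$. We ask how large $\gamma$ can really be, under the same assumptions on $f$, the step sizes and the multipliers. If $g$ is real-valued and satisfies an Osgood condition, which allows slightly superquadratic growth, then $\|A\|^2$ can be replaced by the top of the spectrum of $AA^*-BB^*$. Both this threshold and the growth condition are sharp. If $y$ is a slack variable for a constraint $Ax-c\in K$, with $K$ an obtuse (for instance, self-dual) cone, the method converges for $\gamma\|A\|^2<\min\{3,\,4(1+\gamma)/(2+\gamma)\}$. This is the best bound in terms of $\|A\|$ when $\|A\|^2\ge 3/2$, and the number 3 cannot be increased.

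**Keywords** Convex optimization · Forward–backward splitting · Penalization · Stability threshold

## 1 Introduction

An explicit gradient step on a convex quadratic is stable only if its length is below twice the reciprocal of the curvature, whereas an implicit step is always stable. Methods that handle a constraint by explicit steps on a penalty function inherit this restriction (see [11] and, for a recent analysis, [5]).

When two groups of variables are coupled by an equation $Ax+By=c$, they can be updated in turn. Both updates are implicit in [2]. If one of them is explicit, its length is usually tied to the norm of the corresponding operator alone, as in [12]. This is also the case for the method of Molinari, Peypouquet and Roldan [9], which is explicit in $x$ and implicit in $y$. Their theorem requires $\gamma\|A\|^2<2$, where $\gamma$ is the relaxation parameter, and they regard the absence of $B$ from this condition as natural. Indeed, if the nonsmooth term $g$ is the indicator function of a point, then $y$ cannot move and nothing better is possible. In their applications, however, $y$ is free to move. *How much of the overshoot of the explicit step can the implicit step absorb?* We know of no earlier study of this question.

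We answer it in two situations. If $g$ is real-valued and does not grow too fast, the threshold is determined by $AA^*-BB^*$. In particular, every $\gamma>0$ is admissible when $AA^*\preceq BB^*$. We also identify the admissible growth: $\|y\|^2(\log\|y\|)^p$ is allowed if, and only if, $p\le 1/2$. If $y$ is the slack variable of an inequality constraint, it can give way on one side only, and a different threshold appears. We compute its worst-case value for $\|A\|^2\ge 3/2$, where the obstruction is an orbit of period two. For smaller $\|A\|$ we obtain the sufficient condition $\gamma\|A\|^2<3$. Orbits of period three show that this is asymptotically sharp as $\|A\|\to0$, but we do not determine the exact threshold for $\|A\|^2<3/2$.

Enlarged parameter ranges are known for other splitting methods, such as the factor $4/3$ for linearized ADMM [7]. Those results hold with fixed parameters. Here the iteration with a frozen step size may cycle (Sect. 4.2), so it is neither averaged nor a strict descent method. We regard the objective as a square-summable perturbation, as is done for subgradient methods [1], and control its growth by Bihari's argument [4]. For cones we use frequency-domain multipliers in the manner of Zames and Falb [14] (see also [8]). The additional use of sign information comes from the analysis of rectified neural networks [6], and obtuse cones were used to justify reflection steps in [3].

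Section 2 recalls the method and states the results. Convergence, its rate and the sharpness of the hypotheses are proved in Sect. 3. Section 4 contains examples.

## 2 Algorithm, hypotheses and main results

Let $X$, $Y$ and $Z\neq\{0\}$ be real Hilbert spaces, let $A:X\to Z$ and $B:Y\to Z$ be bounded linear operators, and let $c\in Z$. We denote by $\mathcal S$ the solution set of

$$\min\{f(x)+g(y):Ax+By=c\}.\tag{$\mathcal P$}$$

Given $\gamma>0$ and $(x_0,y_0)$, the method of [9] is

$$x_{n+1}=x_n-\lambda_n\nabla f(x_n)-\gamma A^*(Ax_n+By_n-c),\tag{1}$$

$$y_{n+1}-y_n+\gamma B^*(Ax_{n+1}+By_{n+1}-c)\in-\lambda_n\partial_{\eta_n}g(y_{n+1}).\tag{2}$$

Here $\xi\in\partial_\eta g(\bar y)$ means that $g(y)\ge g(\bar y)+\langle\xi,y-\bar y\rangle-\eta$ for all $y$. The iterations are *exact* if $\eta_n\equiv0$.

For a closed subspace $V\subset Y$, with orthogonal projection $P$, set

$$\Lambda_V=\sup_{\|z\|=1}\left\{\|A^*z\|^2-\|PB^*z\|^2\right\}\le\|A\|^2 .$$

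A closed convex cone $K$ is *obtuse* if its polar satisfies $K^\circ\subset-K$. In that case,

$$\langle\nu,\nu'\rangle\ge0\qquad\text{for all }\nu,\nu'\in K^\circ.\tag{3}$$

The nonnegative orthant, the second-order cone and the positive semidefinite cone are obtuse.

**Hypothesis (H):**

- $(\mathbf H_1)$ The function $f:X\to\mathbf R$ is convex, with Lipschitz-continuous gradient. Moreover, $g=h+\iota_K$, where $\iota_K$ is the indicator function of a nonempty closed convex set $K$, and $h:Y\to\mathbf R$ is convex and satisfies
$$h(y)\le(1+\|y\|^2)\,\kappa(\|y\|)\tag{4}$$
for a continuous nondecreasing $\kappa:[0,\infty)\to[1,\infty)$ with
$$\int_1^\infty\frac{dt}{t\,\kappa(t)^2}=+\infty.\tag{5}$$
- $(\mathbf H_2)$ There is $(x^*,y^*,z^*)$ with $-A^*z^*=\nabla f(x^*)$, $-B^*z^*\in\partial g(y^*)$ and $Ax^*+By^*=c$.
- $(\mathbf H_3)$ The sequence $(\lambda_n)\in\ell^2$ is positive and nonincreasing, and $(1/\lambda_n)$ has bounded increments. The errors $\eta_n\ge0$ are summable.
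- $(\mathbf H_4)$ One of the following holds:

  (a) $\gamma\Lambda_V<2$ for some closed subspace $V$ such that $K+V=K$;

  (b) $Y=Z$, $B=-I$, $K$ is an obtuse cone, and
$$\gamma\|A\|^2<\min\left\{3,\ \frac{4(1+\gamma)}{2+\gamma}\right\}.\tag{6}$$

Conditions $(\mathbf H_2)$ and $(\mathbf H_3)$ are those of [9], where $g$ may be any proper lower-semicontinuous convex function. The choice $V=\{0\}$ in (a) gives the range of [9]. For real-valued $g$ one takes $V=Y$. If $\|A\|^2\ge3/2$, then (6) is equivalent to

$$\gamma<\frac{2-\|A\|^2+\sqrt{4+\|A\|^4}}{\|A\|^2}.\tag{7}$$

**Theorem 1** *Under hypothesis* $(\mathbf H)$*, any sequence $(x_n,y_n)$ generated by* (1) *and* (2) *has a weak limit, which belongs to $\mathcal S$.*

The next result shows in what sense the hypotheses are optimal.

**Theorem 2**

(i) *Assume* $(\mathbf H_1)$ *and* $(\mathbf H_3)$*, with $f$ and $h$ Lipschitz-continuous. Suppose that $K+V=K$ and that $K$ lies within a bounded distance of $V$. If $\gamma\Lambda_V>2$, then $\|Ax_n+By_n-c\|$ grows exponentially for some starting point. If $\gamma\Lambda_V=2$ and $\dim Z<\infty$, the conclusion of Theorem 1 fails for $f=0$, $h=0$, $K=V$, $c=0$.*

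(ii) *Let $s>0$ and $\gamma s^2\ge4(1+\gamma)/(2+\gamma)$. There is a feasible problem with $f=0$, $h=0$, $B=-I$, $K=\mathbf R^3_+$ and $\|A\|=s$ on which the exact iterations have an orbit of period two. For each $\alpha>3$ and all sufficiently large $\gamma$, there is such a problem with $\gamma\|A\|^2=\alpha$ and an orbit of period three.*

(iii) *Let $X=Y=Z=K=\mathbf R$, $A=1$, $B=-1$, $c=0$ and $f=0$, so that $\Lambda_Y=0$. Let $\gamma>2$, and let $\kappa\ge1$ be continuous and nondecreasing, with a finite integral in* (5)*. There are a convex $h$ satisfying* (4) *and* $(\mathbf H_2)$*, and step sizes satisfying* $(\mathbf H_3)$*, for which some sequence of exact iterates is unbounded.*

## 3 Convergence analysis and rate

Assume $(\mathbf H_1)$–$(\mathbf H_3)$. Let $\mathcal F=\{(x,y)\in X\times K:Ax+By=c\}$ and $q^*=(x^*,y^*)$. Following [9], we use the divergence

$$d(x,y)=f(x)+g(y)-f(x^*)-g(y^*)+\langle z^*,Ax+By-c\rangle\ge0,$$

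whose zeros in $\mathcal F$ are the solutions, and the staggered iterates $u_n=(x_n,y_{n-1})$. Write

$$r_n=Ax_n+By_n-c,\qquad\delta_n=y_n-y_{n-1},\qquad d_n=d(x_n,y_n),\qquad D_n(q)=\tfrac12\|u_n-q\|^2,$$

and $D_n=D_n(q^*)$.

By (4), $h$ is continuous. Hence $\partial_\eta g\subset\partial_\eta h+\partial_\eta\iota_K$ (see [13, Theorem 2.8.7]), and the iterations take the form

$$x_{n+1}-x_n=-\gamma A^*r_n-e_n,\qquad\delta_n=-\gamma B^*r_n-e_n'-\nu_n.\tag{8}$$

Here $e_n=\lambda_n\nabla f(x_n)$ and, for $n\ge1$, we have $y_n\in K$, $e'_n\in\lambda_{n-1}\partial_{\eta_{n-1}}h(y_n)$ and

$$\langle\nu_n,y-y_n\rangle\le\lambda_{n-1}\eta_{n-1}\qquad\text{for all }y\in K.\tag{9}$$

We collect all perturbations in the number $\varepsilon_n>0$ given by

$$\varepsilon_n^2=\lambda_{n-1}^2+\|e_{n-1}\|^2+\|e_n\|^2+\|e_n'\|^2+\lambda_{n-1}\eta_{n-1}+(\lambda_{n-1}-\lambda_n)(1+\|y_n\|).$$

The letter $M$ denotes positive constants, which may depend on the data and the first few iterates, but not on the indices $n$ and $N$.

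**Lemma 3** *For each $q\in\mathcal F$ there is $M$ such that, for all $n\ge1$,*

$$D_{n+1}(q)-D_n(q)+\lambda_n[d_n-d(q)]+\gamma\|r_n\|^2+\tfrac12\|\delta_n\|^2\le\tfrac{\gamma^2}{2}\|A^*r_n\|^2+M\varepsilon_n(\|r_n\|+\varepsilon_n).\tag{10}$$

*Proof* This is a variant of [9, Lemma 2]. Let $q=(x,y)$. By convexity, (1) and (2) give

$$\tfrac12\|x_{n+1}-x\|^2-\tfrac12\|x_n-x\|^2\le\tfrac12\|\gamma A^*r_n+e_n\|^2-\gamma\langle r_n,A(x_n-x)\rangle-\lambda_n[f(x_n)-f(x)],$$

$$\tfrac12\|y_n-y\|^2-\tfrac12\|y_{n-1}-y\|^2\le-\tfrac12\|\delta_n\|^2-\gamma\langle r_n,B(y_n-y)\rangle-\lambda_{n-1}[g(y_n)-g(y)-\eta_{n-1}].$$

In the sum, the terms with inner products add up to $-\gamma\|r_n\|^2$. The function values contribute

$$-\lambda_n[d_n-d(q)]+\lambda_n\langle z^*,r_n\rangle+(\lambda_{n-1}-\lambda_n)[g(y)-g(y_n)].$$

Since $g$ has a continuous affine minorant, $g(y)-g(y_n)\le M(1+\|y_n\|)$, and (10) follows. □

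If $\gamma\|A\|^2>2$, the term $\frac{\gamma^2}{2}\|A^*r_n\|^2$ cannot be absorbed by $\gamma\|r_n\|^2$ one iteration at a time. We shall nevertheless prove that

$$\sum_{n=1}^N\|r_n\|^2\le M\Big(1+\sum_{n=1}^N\varepsilon_n^2\Big)\qquad\text{for all }N.\tag{11}$$

**Lemma 4** *Inequality* (11) *holds under* $(\mathbf H_4)$(a).

*Proof* Set

$$H=I+\gamma BPB^*,\qquad G=\gamma(AA^*+BPB^*),\qquad T=H^{-1/2}GH^{-1/2},\qquad s_n=H^{1/2}r_n.$$

Since $2H-G=2I-\gamma(AA^*-BPB^*)\succeq(2-\gamma\Lambda_V)I$, we have $0\preceq T\preceq\tau I$ for some $\tau<2$.

As $y_n+V\subset K$, (9) forces $P\nu_n=0$. Therefore $P\delta_n=-P(\gamma B^*r_n+e_n')$. Write $\delta_n^\perp=\delta_n-P\delta_n$. Then $r_n-r_{n-1}=A(x_n-x_{n-1})+B\delta_n$ becomes

$$Hr_n=(H-G)r_{n-1}+B\delta_n^\perp-Ae_{n-1}-BPe_n'.\tag{12}$$

For $n\ge2$ we may take $y=y_{n-1}$ in (9), which yields

$$-\lambda_{n-1}\eta_{n-1}\le\langle\nu_n,\delta_n^\perp\rangle=-\|\delta_n^\perp\|^2-\gamma\langle r_n,B\delta_n^\perp\rangle-\langle e_n',\delta_n^\perp\rangle.$$

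Thus $\gamma\langle r_n,B\delta_n^\perp\rangle\le\varepsilon_n^2$. Taking the inner product of (12) with $r_n$, we obtain

$$\|s_n\|^2\le\langle s_n,(I-T)s_{n-1}\rangle+M\varepsilon_n(\|r_n\|+\varepsilon_n).$$

Bound the inner product by $\frac12\|s_n\|^2+\frac12\|(I-T)s_{n-1}\|^2$. Since $T^2\preceq\tau T$ and $\langle s_j,Ts_j\rangle\ge\gamma\|A^*r_j\|^2$, it follows that

$$\|s_n\|^2-\|s_{n-1}\|^2+(2-\tau)\gamma\|A^*r_{n-1}\|^2\le M\varepsilon_n(\|r_n\|+\varepsilon_n).$$

Sum over $n=2,\dots,N$ and use $\|A^*r_N\|\le\|A\|\|s_N\|$ to get

$$\sum_{n=1}^N\|A^*r_n\|^2\le M\Big(1+\sum_{n=1}^N\varepsilon_n(\|r_n\|+\varepsilon_n)\Big).$$

By (10) with $q=q^*$, a bound of the same form holds for $\sum_{n=1}^N\|r_n\|^2$. Young's inequality then gives (11). □

The conic case rests on a polynomial inequality. From now on, $k=1+\gamma$.

**Lemma 5** *Assume* (6)*. There are $\mu_1,\mu_2,\mu_3\ge0$ such that*

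$$\begin{aligned}Q(t,w)={}&\tfrac12(k+w^2-\gamma w+2wt)+\mu_1\big(k+w^2+(k+1)wt\big)\\&+\mu_2(1+t)(k+w^2-\gamma w+2kwt)-\mu_3\,t\,(k^2+w^2+2kwt)\end{aligned}$$

*is strictly positive on the rectangle $-1\le t\le1$, $-1\le w\le\gamma\|A\|^2-1$.*

*Proof* Let $\theta=\min\{\frac14,\frac1{2\gamma}\}$, and first take

$$\mu_1=\tfrac12-2\theta,\qquad\mu_2=\tfrac1\gamma+\theta,\qquad\mu_3=\tfrac1\gamma.$$

Substitution gives

$$Q(1,w)=\frac k\gamma(1+w)^2,\qquad Q(-1,w)=(k-w)\Big[1-(w-1)\max\Big\{1,\frac12+\frac1\gamma\Big\}\Big].$$

By (6), $w-1<\min\{1,\frac{2\gamma}{2+\gamma}\}<\gamma$, so that $Q(-1,w)>0$. The coefficient of $t^2$ in $Q$ is $2k\theta w$, whence

$$Q(t,w)=\frac{1+t}2\,Q(1,w)+\frac{1-t}2\,Q(-1,w)-2k\theta w(1-t^2).$$

Since $\theta\le\frac1{2\gamma}$ and $4w\le(1+w)^2$, we have $2k\theta w(1-t)\le\frac12Q(1,w)$. Therefore $Q(t,w)\ge\frac{1-t}2Q(-1,w)$. It follows that $Q$ is positive on the rectangle, except for a zero at $(t,w)=(1,-1)$.

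At that point, $t(k^2+w^2+2kwt)=\gamma^2>0$. By compactness, a sufficiently small decrease of $\mu_3$ makes $Q$ positive on the whole rectangle. □

**Lemma 6** *Inequality* (11) *holds under* $(\mathbf H_4)$(b).

*Proof* Let $W=\gamma AA^*-I$. Its spectrum lies in $[-1,\gamma\|A\|^2-1]$, and so $\|W\|<k$. Since $B=-I$, (8) gives

$$\delta_n=\tilde\delta_n-Ae_{n-1},\qquad\nu_n=\tilde\nu_n+Ae_{n-1}-e_n',\tag{13}$$

where

$$\tilde\delta_n=-(r_n+Wr_{n-1}),\qquad\tilde\nu_n=kr_n+Wr_{n-1}.$$

Fix $N\ge3$. Keep $x_0,\dots,x_{N+1}$ and $y_0,\dots,y_N$, and redefine the later terms by (8) with $e_n=e_n'=\nu_n=0$ for $n>N$. The new $y_n$ need not belong to $K$. Also reset $\varepsilon_{N+1}=\varepsilon_N$, and $\varepsilon_n=0$ for $n>N+1$.

The identities (13) remain valid. In particular, $kr_n=-Wr_{n-1}$ for $n\ge N+2$, so the new sequence $(r_n)$ is square-summable. For $n>N$, the computation in Lemma 3 reduces to

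$$D_{n+1}-D_n+\gamma\|r_n\|^2+\tfrac12\|\delta_n\|^2=\tfrac{\gamma^2}2\|A^*r_n\|^2.$$

We claim that, for every $n\ge3$,

$$\langle\nu_n,\delta_n\rangle\ge-\varepsilon_n^2,\qquad\langle\nu_n,\delta_n+\delta_{n-1}\rangle\ge-\varepsilon_n^2,\qquad\langle\nu_n,\nu_{n-1}\rangle\ge0.$$

This is trivial for $n>N$. For $n\le N$, the first two inequalities are (9) with $y=y_{n-1}$ and $y=y_{n-2}$. The third follows from (3), because (9) implies $\nu_j\in K^\circ$ when $K$ is a cone.

Combining these facts with (10), we obtain, for all $n\ge3$,

$$\begin{aligned}&\gamma\|r_n\|^2+\tfrac12\|\delta_n\|^2-\tfrac{\gamma^2}2\|A^*r_n\|^2-\mu_1\langle\nu_n,\delta_n\rangle-\mu_2\langle\nu_n,\delta_n+\delta_{n-1}\rangle-\mu_3\langle\nu_n,\nu_{n-1}\rangle\\&\qquad\le D_n-D_{n+1}+M\varepsilon_n(\|r_n\|+\varepsilon_n).\end{aligned}\tag{14}$$

Put $r_n=0$ for $n<0$, and let $J_n$, $n\in\mathbf Z$, be the left-hand side of (14) with $\tilde\delta,\tilde\nu$ in place of $\delta,\nu$. The terms $J_n$ with $n\le2$ do not depend on $N$, and vanish for $n<0$. Moreover, $\|\delta_n-\tilde\delta_n\|+\|\nu_n-\tilde\nu_n\|\le M\varepsilon_n$ by (13). Summing (14) and using the Cauchy–Schwarz inequality, we find

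$$\sum_{n\in\mathbf Z}J_n\le M\big(1+\|\varepsilon\|_{\ell^2}\|r\|_{\ell^2}+\|\varepsilon\|_{\ell^2}^2\big).\tag{15}$$

Let $\hat r(\omega)=\sum_nr_ne^{-in\omega}$, with values in the complexification of $Z$. For a real polynomial $p$, Parseval's identity reads

$$\sum_n\langle r_n,p(W)r_{n-j}\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(j\omega)\,\langle\hat r(\omega),p(W)\hat r(\omega)\rangle\,d\omega.$$

Apply this to $\sum J_n$, with $t=\cos\omega$ and $\cos2\omega=2t^2-1$. The first three terms of $J_n$ produce the first term of $Q$, and those containing $\mu_1,\mu_2,\mu_3$ produce the corresponding terms of $Q$. By Lemma 5 and the spectral theorem,

$$\sum_{n\in\mathbf Z}J_n=\frac1{2\pi}\int_{-\pi}^\pi\langle\hat r(\omega),Q(\cos\omega,W)\hat r(\omega)\rangle\,d\omega\ge(\min Q)\,\|r\|_{\ell^2}^2,$$

where the minimum is taken over the rectangle. Together with (15) and Young's inequality, this proves (11). □

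The growth condition now allows us to bound the perturbations.

**Proposition 7** *Under hypothesis* $(\mathbf H)$*, the sequence $(x_n,y_n)$ is bounded, and*

$$\sum_{n\ge1}\left(\varepsilon_n^2+\|r_n\|^2+\|\delta_n\|^2+\lambda_nd_n\right)<+\infty.$$

*Proof* Summing (10) with $q=q^*$ and using (11), we get

$$D_{N+1}+\sum_{n=1}^N\left(\|r_n\|^2+\|\delta_n\|^2+\lambda_nd_n\right)\le M\Big(1+\sum_{n=1}^N\varepsilon_n^2\Big).\tag{16}$$

Set $R_n=1+\max_{1\le j\le n}D_j$. From (2) and $(\mathbf H_2)$,

$$\langle\delta_n+\gamma B^*r_n,y_n-y^*\rangle\le\lambda_{n-1}\big(\|B^*z^*\|\,\|y_n-y^*\|+\eta_{n-1}\big).$$

Since $r_n=A(x_n-x^*)+B(y_n-y^*)$, the left-hand side is at least $\|y_n-y^*\|^2-M\sqrt{R_n}\,\|y_n-y^*\|$. Hence $1+\|y_n\|\le M\sqrt{R_n}$.

Next, let $\xi\in\partial_{\eta_{n-1}}h(y_n)$ and $R=1+\|y_n\|$. Using (4) and an affine minorant of $h$, we have

$$R\|\xi\|\le\sup_{\|y\|\le2R}h(y)-h(y_n)+\eta_{n-1}\le MR^2\kappa(2R).$$

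As $\nabla f$ grows at most linearly, we conclude that $\varepsilon_n^2\le a_n\varphi(R_n)$, where $\varphi(t)=t\,\kappa(M\sqrt t)^2$ and

$$a_n=M(\lambda_{n-1}^2+\lambda_{n-1}\eta_{n-1}+\lambda_{n-1}-\lambda_n)$$

is summable. By (16), $R_{N+1}\le b_N:=M\big(1+\sum_{n=1}^Na_n\varphi(R_n)\big)$. Since $\varphi$ is nondecreasing,

$$\int_{b_N}^{b_{N+1}}\frac{dt}{\varphi(t)}\le\frac{b_{N+1}-b_N}{\varphi(b_N)}\le Ma_{N+1}.$$

But $\int_1^\infty dt/\varphi(t)=+\infty$ by (5), so $(b_N)$ is bounded. All the assertions now follow from (16). □

*Proof of Theorem 1* By Lemma 3 and Proposition 7, for each $q\in\mathcal F$ there is a nonnegative summable sequence $(\zeta_n)$ such that

$$D_{n+1}(q)-D_n(q)\le\lambda_nd(q)+\zeta_n.\tag{17}$$

In particular, $D_n(q)$ converges for every $q\in\mathcal S$. Since $\delta_n\to0$ and $r_n\to0$, the sequences $(u_n)$ and $(x_n,y_n)$ have the same weak cluster points, and these lie in $\mathcal F$. By Opial's lemma [10], it remains to show that they lie in $\mathcal S$.

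Let $u_{n_j}\rightharpoonup\bar u$, and define $\tau_j>0$ by

$$\tau_j^2=\frac1j+\sum_{n\ge n_j}\lambda_nd_n,$$

so that $\tau_j\to0$. Hypothesis $(\mathbf H_3)$ implies $\sum\lambda_n=+\infty$. Hence there is a first index $m_j\ge n_j$ with $d_{m_j}\le\tau_j$, and it satisfies $\sum_{n_j\le n<m_j}\lambda_n\le\tau_j$. Passing to a subsequence, we may assume that $u_{m_j}\rightharpoonup\tilde u$. Since $d$ is weakly lower-semicontinuous, $\tilde u\in\mathcal S$. Now (17) gives

$$\limsup_j\,[D_{m_j}(\bar u)-D_{n_j}(\bar u)]\le0,\qquad\lim_j\,[D_{m_j}(\tilde u)-D_{n_j}(\tilde u)]=0.$$

The difference between the two brackets is $\langle u_{m_j}-u_{n_j},\tilde u-\bar u\rangle$, which tends to $\|\tilde u-\bar u\|^2$. Therefore $\bar u=\tilde u\in\mathcal S$. □

**Remark 8** The bound on the increments of $(1/\lambda_n)$ was used only to ensure that $(\lambda_n)\notin\ell^1$.

### 3.1 Convergence rate

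The rate in [9, Theorem 11] persists in the larger range, with a different constant. Let $\sigma_n=\sum_{j=1}^n\lambda_j$.

**Corollary 9** *Under hypothesis* $(\mathbf H)$*, there is $M$ such that, for all $n\ge1$,*

$$\min_{1\le j\le n}d(x_j,y_j)\le\frac M{\sigma_n}\qquad\text{and}\qquad d\Big(\frac1{\sigma_n}\sum_{j=1}^n\lambda_j(x_j,y_j)\Big)\le\frac M{\sigma_n}.$$

*Proof* Take $M\ge\sum_j\lambda_jd_j$, which is possible by Proposition 7, and use the convexity of $d$. □

### 3.2 Sharpness

*Proof of Theorem 2* (i) We use the notation of Lemma 4. Identity (12) holds for every $\gamma>0$. If $y_0\in K$, then $\delta_n^\perp$, $e_n$ and $e_n'$ are bounded independently of $n$ and of the starting point. Hence

$$\|s_n-(I-T)s_{n-1}\|\le M_0,$$

with $M_0$ independent of both.

If $\gamma\Lambda_V>2$, then $2H-G$ is not positive semidefinite. Thus, for some $\epsilon>0$, the spectral projection $E$ of $T$ associated with $[2+\epsilon,\infty)$ is nonzero. We have

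$$\|Es_n\|\ge(1+\epsilon)\|Es_{n-1}\|-M_0,$$

which gives exponential growth as soon as $\|Es_0\|>M_0/\epsilon$.

To achieve this, choose $\bar y\in K$ and $v\ne0$ in the range of $E$, set $z=H^{-1/2}v$, and start from

$$(x_0,y_0)=(0,\bar y)+t\gamma(A^*z,PB^*z).$$

Then $s_0=H^{1/2}(B\bar y-c)+tHTv$. Since $\langle EHTv,Tv\rangle=\langle HTv,Tv\rangle>0$, any sufficiently large $t$ will do.

In the limiting case of the statement, $M_0=0$ and $2$ is an eigenvalue of $T$. Let $E$ be the corresponding eigenprojection. The same choice of starting point makes $\|Es_n\|$ a positive constant. As $\dim Z<\infty$, the iterates cannot converge weakly to a feasible point.

(ii) In this setting, the exact iterations are

$$x_{n+1}=x_n-\gamma A^*r_n,\qquad y_{n+1}=\max\left\{0,\ \frac{y_n+\gamma(Ax_{n+1}-c)}{k}\right\},$$

with the maximum taken componentwise.

For the first claim, define $\beta>0$ by $\gamma\beta^2=2k/(k+1)$. Take $X=\mathbf R^2$, $c=0$ and $A(a,b)=(\beta a,-\beta a,sb)$. Since $2\beta^2\le s^2$, we have $\|A\|=s$. Starting from $x_0=(1/\beta,0)$ and $y_0=(\gamma/k,0,0)$, we find

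$$r_0=(1/k,-1,0),\qquad x_1=-x_0,\qquad y_1=(0,\gamma/k,0).$$

By symmetry, $(x_2,y_2)=(x_0,y_0)$.

For the second claim, let $X\subset\mathbf R^3$ be the plane orthogonal to $\mathbf 1=(1,1,1)$, let $\Pi$ be the projection onto $X$, and set $Ax=\sqrt{\alpha/\gamma}\,x$. Then $W=\gamma AA^*-I=\alpha\Pi-I$ commutes with the shift $U(a_1,a_2,a_3)=(a_3,a_1,a_2)$. Let $v=(1,0,0)$. For large $\gamma$, define $r\in\mathbf R^3$ and $p\in X$ by

$$(kI+WU^{-1})r=-\gamma v,\qquad(U-I)p=-\alpha\Pi r.$$

As $\gamma\to\infty$, we have $r\to-v$ and $p-r\to(1-\alpha/3,\ 0,\ \alpha/3)$. Hence, for large $\gamma$, the first component $m$ of $p-r$ is negative and smaller than the other two.

Set $c=m\mathbf 1$ and $y=p-r-c$. Then $(0,-c)$ is feasible, and $y$ is a point of $K$ with first component zero. Define $(x_n,y_n)$ by $Ax_n=U^np$ and $y_n=U^ny$, so that $r_n=U^nr$. The equation for $p$ gives (1), and therefore $\delta_n=-(r_n+Wr_{n-1})$. The equation for $r$ then gives $\gamma r_n-\delta_n=-\gamma U^nv$. This vector is normal to $K$ at $y_n$, which is (2). The orbit has period three.

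(iii) Let $h(y)=\int_0^{|y|}t\,\kappa(t)\,dt$. This function is convex and satisfies (4), and $(\mathbf H_2)$ holds at the origin. The exact iterations are

$$x_{n+1}=(1-\gamma)x_n+\gamma y_n,\qquad\big(k+\lambda_n\kappa(|y_{n+1}|)\big)\,y_{n+1}=y_n+\gamma x_{n+1}.\tag{18}$$

Choose $\vartheta\in(0,1)$ with $\rho:=\gamma-1-\gamma\vartheta>1$. Since the integral in (5) is finite, $\sum_n\kappa(\rho^n)^{-2}<\infty$. Set

$$\beta_n=\min_{0\le j\le n}\{\kappa(\rho^j)+n-j\},\qquad\lambda_n=\frac k{\vartheta\beta_n}.$$

Then $0\le\beta_{n+1}-\beta_n\le1$ and $\beta_n\ge\min\{n/2,\kappa(\rho^{\lceil n/2\rceil})\}$, so $(\mathbf H_3)$ holds. Moreover, $\lambda_n\kappa(\rho^n)\ge k/\vartheta$.

Start from $(x_0,y_0)=(1/\vartheta,0)$. We show by induction that

$$|y_n|\le\vartheta|x_n|\qquad\text{and}\qquad\vartheta|x_n|\ge\rho^n.$$

If this holds for $n$, then $|x_{n+1}|\ge\rho|x_n|$ by (18). Suppose that $|y_{n+1}|>\vartheta|x_{n+1}|$. Then $|y_{n+1}|\ge\rho^n$, and the left-hand side of the second equation in (18) exceeds $k|x_{n+1}|$ in absolute value. Its right-hand side does not, which is a contradiction. Hence $|x_n|\to\infty$. □

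## 4 Illustration

### 4.1 Two model problems

#### 4.1.1 $\ell^1$-regularized least squares

The imaging models in [9] have the form

$$\min_{x\in\mathbf R^N}\left\{\tfrac12\|\Phi x-b\|_2^2+\varrho\|Ax\|_1\right\},\qquad\varrho>0.$$

They fit $(\mathcal P)$ with $g=\varrho\|\cdot\|_1$, $B=-I$ and $c=0$. Here $\Lambda_Y=\|A\|^2-1$. If $A$ is a partial orthonormal wavelet transform, or the analysis operator of a Parseval frame, then $\|A\|=1$ and the method converges for every $\gamma>0$.

#### 4.1.2 Inequality and conic constraints

The problem $\min\{f(x):Ax-c\in K\}$ fits $(\mathcal P)$ with $g=\iota_K$ and $B=-I$. Case (b) of $(\mathbf H_4)$ covers linear, second-order cone and semidefinite constraints, provided a primal-dual solution exists.

The table compares the upper bounds on $\gamma$ for $B=-I$. The starred entry is only known to be sufficient. Each of the others is optimal for its class of problems.

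| $\Vert A\Vert^2$ | $1$ | $3/2$ | $2$ | $4$ | $8$ |
|---|---|---|---|---|---|
| Arbitrary $g$ [9] | $2$ | $4/3$ | $1$ | $1/2$ | $1/4$ |
| $K$ an obtuse cone | $3^{\star}$ | $2$ | $\sqrt2$ | $(\sqrt5-1)/2$ | $(\sqrt{17}-3)/4$ |
| $K=Y$ | $+\infty$ | $4$ | $2$ | $2/3$ | $2/7$ |

The gain is largest when $A$ is not much larger than $B$. These bounds concern convergence only, and we make no claim about the fastest value of $\gamma$.

### 4.2 Behavior beyond the classical range

Take $X=Y=Z=\mathbf R$, $A=1$, $B=-1$, $c=0$, $f=0$, $g=|\cdot|$ and $\gamma>2$. If the step size is frozen at any $\lambda>0$, substitution shows that

$$(x_n,y_n)=(-1)^n\,\frac\lambda4\,(\gamma,\ \gamma-2)$$

is an exact orbit. Thus the frozen iteration can fail to minimize the penalized function, however small $\lambda$ is. With step sizes satisfying $(\mathbf H_3)$, every orbit nevertheless converges to the solution $(0,0)$, by Theorem 1.

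The instability remains visible at the scale of the step size. Consider exact iterations and the multiplier estimates $z_n=\gamma r_n/\lambda_{n-1}$. The only multiplier is $z^*=0$, and

$$|y_n|=\max\{0,\ |y_{n-1}+\lambda_{n-1}z_n|-\lambda_{n-1}\}.$$

If $\limsup|z_n|<1$, then $y_n=0$ for all large $n$, because $\sum\lambda_n=+\infty$. From then on $x_{n+1}=(1-\gamma)x_n$, which is compatible with $x_n\to0$ only if $x_n=0$. Consequently, unless the solution is reached in finitely many steps, the iterates converge to it while the estimates $z_n$ fail to converge to the multiplier.
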